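# Limits of bias correction for the optimal mean–variance return in high dimensional factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factor analysis-based estimator of the optimal mean–variance return is known to attain the rate available for the whole inverse covariance matrix. We show that no estimator has a better worst-case rate when moment conditions are imposed on the errors one asset at a time. We assume $n$ i.i.d. observations of $p$ assets, a fixed number of strong factors and a nondegenerate mean, with $p$ at least proportional to $n$ and at most polynomial in $n$. Suppose that the error covariance matrix has at most $s$ nonzero entries per row, where $2\le s\le p^\gamma$ and $\gamma<1/2$. The minimax relative error is then of order $s\sqrt{\log p/n}$, provided this tends to zero. Assuming that every three errors are jointly normal gains at most a factor $\log p$. The same assumption on every four errors allows the rate $s^2\log p/n+n^{-1/2}$. For $s\asymp n^\beta$ with $0<\beta<1/2$, bounded directional moments of order $q\in(2,4]$ improve the exponent of the rate if and only if $q>4/(1+2\beta)$.

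*AMS subject classification:* 62H12, 62C20

*Keywords:* Factor model; Mean–variance optimization; Minimax lower bound; Bias correction

## 1. Introduction

In the mean–variance (MV) theory of Markowitz [18], the best expected return available at a given risk level is determined by three quadratic forms in the inverse covariance matrix. Substituting sample moments overstates this return when the number of assets $p$ is comparable with the sample size $n$. Bai, Liu and Wong [1] corrected the bias for $p<n$. For larger $p$, Chen, Huang and Pan [7] assumed a factor model and combined principal components with the adaptive thresholding of Cai and Liu [2]; see also Fan, Liao and Mincheva [10]. They obtained a rate $\kappa$ for the inverse covariance matrix in the spectral norm and deduced the same rate for the three quadratic forms. Apart from restrictions on the covariance matrix, their conditions on the errors concern only moments of single errors and of pairs.

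The last deduction looks wasteful. The spectral norm rate for a sparse covariance matrix is optimal [4], but a smooth scalar functional can usually be estimated more accurately than its argument. For sub-Gaussian vectors with a sparse optimal portfolio, Fan, Weng and Zhou [11] showed that a bias correction squares the plug-in rate, up to a term $n^{-1/2}$. Higher order estimators were given by Kong and Valiant [15] for linear transforms of independent coordinates, and by Chang and Kuchibhotla [6] under directional moment conditions. Hong, Li and Pan [13] estimate such quadratic forms consistently for $p>n$ without sparsity. The guarantees in [6,11,15] restrict the joint law of all the coordinates. This leaves open whether any correction works under assumptions of the kind made in [7].

We show that none improves the rate. Under these assumptions a single number, the optimal return, is as hard to estimate as the whole matrix. This remains true for bounded errors with an exactly sparse covariance matrix, even if the mean, the loadings and the factors are revealed. We then determine what must be added. Joint normality of every three errors gains at most a logarithm, while joint normality of every four can gain a power of $n$. We also find how many moments the portfolios of errors must have before a correction can help. We know of no earlier lower bound for this functional that is of first order in $\kappa$.

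Several ingredients of the proofs are classical. Walsh functions are a standard source of variables that are pairwise but not jointly independent; see [14,16] for such constructions and their effect on limit theorems. The sparse mixture calculation is the one used for linear functionals of a normal mean [3,8]. Hiding mass in an unobserved event is standard in heavy-tailed mean estimation [9]. Moment matching comes from [17], and was used in [5] to conceal a common shift behind a fraction of outliers. Our contribution is to build from these tools error laws with exactly sparse covariance matrices and, in one case, exactly normal trivariate marginals.

Section 2 gives the model, the estimators and the results. Section 3 discusses their consequences. All proofs are in the Appendix.

## 2. Models and estimation method

Let the returns have mean $\boldsymbol\mu$ and covariance matrix $\Sigma_y$, and fix a risk level $\sigma_0>0$. For a subspace $\mathcal V\subset\mathbb R^p$ and a symmetric matrix $\Sigma$ that is positive definite on $\mathcal V$, put

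$$
R(\boldsymbol\mu,\Sigma,\mathcal V)=\max\{\mathbf w^\top\boldsymbol\mu:\ \mathbf w\in\mathcal V,\ \mathbf w^\top\mathbf 1_p\le1,\ \mathbf w^\top\Sigma\mathbf w\le\sigma_0^2\}. \tag{2.1}
$$

For other $\Sigma$ we set this value to zero. The target is the optimal return $R=R(\boldsymbol\mu,\Sigma_y,\mathbb R^p)$.

### 2.1. The factor model

We observe i.i.d. vectors

$$
\mathbf y_t=\boldsymbol\mu+\mathbf B^\top\mathbf f_t+\mathbf u_t,\qquad t=1,\dots,n,
$$

where $\mathbf B$ is a deterministic $K\times p$ matrix. The unobserved factors $\mathbf f_t$ and the errors $\mathbf u_t$ are centered and independent of each other, so that $\Sigma_y=\mathbf B^\top\Sigma_f\mathbf B+\Sigma_u$. Write

$$
\omega=p^{-1/2}+\sqrt{\log p/n}.
$$

The class $\mathbb U_p(M,\kappa)$ of [7] consists of the positive definite matrices $(\sigma_{ij})$ such that, for every $i$,

$$
\omega\sum_j I(|\sigma_{ij}|>M\omega)\le\kappa,\qquad \sum_j|\sigma_{ij}|I(|\sigma_{ij}|\le M\omega)\le\kappa .
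$$

**Example 1** (*Sparsity*). A positive definite matrix with at most $s$ nonzero entries per row lies in $\mathbb U_p(M,\kappa)$ with $\kappa=\max(1,M)s\omega$.

**Example 2** (*Walsh errors*). Let $r=2^d\in(p/4,p/2]$, and index the first $r$ assets by $G=\mathbb F_2^d$. Put $\chi_a(x)=(-1)^{a\cdot x}$ and $G_1=\{a\in G:a_1=1\}$. For $S\subset G_1$, write $i\sim j$ if $i+j\in S$. This defines a bipartite graph. Let $A_S$ be its adjacency matrix, padded with zeros to size $p\times p$.

For $\theta\ge0$ with $\theta|S|\le1$, draw $x\in G$ from the density

$$
1+\theta\sum_{a\in S}\chi_a(x) \tag{2.2}
$$

with respect to the uniform law. Independently, take a uniform sign $\varepsilon$ and i.i.d. symmetric variables $\xi_i$ of variance one. Set

$$
u_i=\varepsilon\chi_i(x)|\xi_i|\quad(i\in G),\qquad u_i=\xi_i\quad(i\notin G).
$$

Each $u_i$ has the law of $\xi_i$, and $\Sigma_u=\mathbf I+\theta(E|\xi_1|)^2A_S$.

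In each observation, the products $u_iu_{i+a}$, $i\in G$, all have the sign $\chi_a(x)$. Averaging them over assets therefore does not remove their noise.

### 2.2. The estimators

Let $\bar{\mathbf y}$ and $\mathbf S_y$ be the sample mean and the sample covariance matrix with divisor $n$. Let $\widehat{\mathbf P}$ project onto the $K$ leading eigenvectors of $\mathbf S_y$, and put $\widehat{\mathbf u}_t=(\mathbf I-\widehat{\mathbf P})(\mathbf y_t-\bar{\mathbf y})$. Denote the sample mean and variance of $\widehat u_{it}\widehat u_{jt}$, $t\le n$, by $\widehat\sigma_{ij}$ and $\widehat\theta_{ij}$. The estimator of [7] is

$$
\widehat\Sigma_u^\tau=\big(\widehat\sigma_{ij}I(|\widehat\sigma_{ij}|\ge\varpi\omega\widehat\theta_{ij}^{1/2})\big),\qquad
\widehat\Sigma_y=\widehat{\mathbf P}\mathbf S_y\widehat{\mathbf P}+\widehat\Sigma_u^\tau,\qquad
\widehat R=R(\bar{\mathbf y},\widehat\Sigma_y,\mathbb R^p).
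$$

Throughout, $\varpi$ is a sufficiently large fixed constant.

We also use a refitted estimator. From the first half of the sample, form the subspace $\widehat{\mathcal V}$ spanned by $\widehat\Sigma_y^{-1}\bar{\mathbf y}$, $\widehat\Sigma_y^{-1}\mathbf 1_p$ and the range of $\widehat{\mathbf P}$. With the sample moments $\bar{\mathbf y}'$ and $\mathbf S_y'$ of the second half, set

$$
\widetilde R=R(\bar{\mathbf y}',\mathbf S_y',\widehat{\mathcal V}).
$$

Thus the MV problem is solved again on at most $K+2$ funds. This plays the role of the bias correction in [11], and the last $K$ funds hedge the latent factors.

### 2.3. Asymptotic theory

Fix $K\ge1$, $M>0$, $\alpha\ge1$, $m>4\alpha+4$ and $c_0\in(0,1/4]$. Fix also $c_1$, sufficiently large in terms of $K$ and $m$.

**Assumption A.** $K$ is known and $c_0n\le p\le c_1n^\alpha$.

**Assumption B.** $\Sigma_u\in\mathbb U_p(M,\kappa)$ with $\omega\le\kappa\to0$, and its eigenvalues lie in $[c_0,c_1]$. For all $i,j$, $E|u_{it}|^m\le c_1$ and $\operatorname{var}(u_{it}u_{jt})\ge c_0$.

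**Assumption C.** The matrix $\Gamma=(\mathbf B^\top,\boldsymbol\mu,\mathbf 1_p)$ has entries bounded by $c_1$ in absolute value, and $\lambda_{\min}(\Gamma^\top\Gamma/p)\ge c_0$.

**Assumption D.** $\lambda_{\min}(\Sigma_f)\ge c_0$ and $E\|\mathbf f_t\|^4\le c_1$.

Compared with [7], we require fewer error moments. We add the lower bound on $p$, a fourth moment for the factors, and the conditions on $\boldsymbol\mu$ and $\mathbf 1_p$, which give $R\asymp\sqrt p$. Note that $\omega\asymp\sqrt{\log p/n}$.

Let $\mathcal P(\kappa)$ be the class of models satisfying Assumptions A–D. For $s\omega\to0$, let $\mathcal S(s)$ be the subclass described in Example 1. For $2\le q\le4$, the classes $\mathcal P_q(\kappa)$ and $\mathcal S_q(s)$ impose in addition the directional moment condition

$$
\sup_{\|\mathbf w\|=1}E|\mathbf w^\top\mathbf u_t|^q\le3c_1^2. \tag{2.3}
$$

For $q=2$ this is no restriction.

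An estimator $T$ *attains* $\delta_n$ on a class if $T/R-1=O_P(\delta_n)$ uniformly over that class. We call $\delta_n$ a *lower bound* if, for some $c>0$,

$$
\liminf_{n\to\infty}\ \inf_T\ \sup\ \Pr\big(|T/R-1|\ge c\delta_n\big)\ge1/3,
$$

where the supremum is over the class. A lower bound that is attained is the *minimax rate*. All our lower bounds hold even if $T$ may use $\boldsymbol\mu$, $\mathbf B$ and $\mathbf f_1,\dots,\mathbf f_n$.

**Theorem 2.1.**

(i) *The minimax rate on $\mathcal P(\kappa)$ is $\kappa$, and $\widehat R$ attains it.*

(ii) *Let $2\le s\le p^\gamma$ for a fixed $\gamma<1/2$, and let $s\omega\to0$. The minimax rate on $\mathcal S(s)$ is $s\sqrt{\log p/n}$, and $\widehat R$ attains it. The rate is unchanged if every error is required to be bounded by $\sqrt3$, or if every error is required to be standard normal.*

The next theorem concerns assumptions on small groups of errors.

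**Theorem 2.2.** *Let $s$ be as in Theorem 2.1(ii).*

(i) *On the subclass of $\mathcal S(s)$ in which every three coordinates of $\mathbf u_t$ are jointly normal, $s/\sqrt{n\log p}$ is a lower bound.*

(ii) *On the subclass in which every four coordinates are jointly normal, $\widetilde R$ attains $s^2\log p/n+n^{-1/2}$.*

Part (ii) uses only (2.3) with $q=4$. The following result covers the intermediate values of $q$.

**Theorem 2.3.** *Fix $2<q\le4$.*

(i) *On $\mathcal P_q(\kappa)$, $\widetilde R$ attains $\kappa^2+n^{-(1-2/q)}$.*

(ii) *On $\mathcal P_q(\kappa)$, a lower bound is $\min\{\kappa,n^{-(1-2/q)}\}+\min\{\kappa^2,\sqrt p/n\}$. In particular, if $\kappa^2=O(\sqrt p/n)$, the minimax rate is*

$$
\min\{\kappa,\ \kappa^2+n^{-(1-2/q)}\}.
$$

(iii) *If $s\ge\log^2p$ and $s\omega\to0$, a lower bound on $\mathcal S_q(s)$ is $\min\{s/\sqrt{n\log p},\ n^{-(1-2/q)}\}$.*

Comparing these bounds with Theorem 2.1 shows exactly when a correction can help.

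**Corollary 2.1.** *Fix $2<q\le4$.*

(i) *The rate $\kappa$ is minimax on $\mathcal P_q(\kappa)$ if and only if $\kappa=O(n^{-(1-2/q)})$.*

(ii) *Let $s\asymp n^\beta$ with $0<\beta<1/2$. Some estimator attains $n^{\beta-1/2-\epsilon}$ on $\mathcal S_q(s)$ for some $\epsilon>0$ if and only if $q>4/(1+2\beta)$.*

## 3. Discussion

**Remark 3.1** (*Allocations*). The lower bounds also limit what an investor can achieve. Suppose that a rule $\widehat{\mathbf w}$ satisfies the true constraints in (2.1) and has expected return above $(1-c\delta_n)R$, with probability tending to one uniformly over a class. Then $T=\widehat{\mathbf w}^\top\boldsymbol\mu$ has relative error below $c\delta_n$. Since $T$ may use $\boldsymbol\mu$, this is impossible for small $c$ whenever $\delta_n$ is one of our lower bounds.

**Remark 3.2** (*A given portfolio*). The first order difficulty does not come from matrix inversion. The proofs of Theorems 2.1, 2.2(i) and 2.3(iii) give the same lower bounds for the variance $\mathbf v^\top\Sigma_y\mathbf v$ of one known, diversified, factor-neutral portfolio $\mathbf v$.

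**Remark 3.3** (*Remaining gaps*). The term $s/\sqrt{n\log p}$ in Theorems 2.2(i) and 2.3(iii) is smaller than the rate of $\widehat R$ by a factor $\log p$. We do not determine the correct power of the logarithm in these two cases. For $q>2$, we also leave open the exact rate when $\kappa^2$ is of larger order than $\sqrt p/n+n^{-(1-2/q)}$. Neither gap affects Corollary 2.1.

## Appendix

Constants $c,C>0$ may change from line to line, and $n$ is sufficiently large. "With high probability" means with probability tending to one. Such statements and all $O_P$ bounds are uniform over the class considered. For matrices, $\|\cdot\|$ is the spectral norm. Let $\mathbf P$ project onto the row space of $\mathbf B$.

### A.1. Upper bounds

Put $|\mathbf x|_{\Sigma,\mathcal V}=\max\{\mathbf w^\top\mathbf x:\mathbf w\in\mathcal V,\ \mathbf w^\top\Sigma\mathbf w\le1\}$. Since $\mathbf w=\mathbf 0$ is strictly feasible, Lagrange duality gives

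$$
R(\boldsymbol\mu,\Sigma,\mathcal V)=\min_{\lambda\ge0}\big\{\lambda+\sigma_0|\boldsymbol\mu-\lambda\mathbf 1_p|_{\Sigma,\mathcal V}\big\}. \tag{A.1}
$$

A relative error bound for the last norm, uniform in $\lambda$, therefore gives the same bound for $R$.

Write $\mathbf x_\lambda=\boldsymbol\mu-\lambda\mathbf 1_p$. Testing with $\mathbf w$ proportional to $(\mathbf I-\mathbf P)\mathbf x_\lambda$ and using Assumption C, we obtain

$$
|\mathbf x_\lambda|^2_{\Sigma_y,\mathbb R^p}=\mathbf x_\lambda^\top\Sigma_y^{-1}\mathbf x_\lambda\ge c_1^{-1}\|(\mathbf I-\mathbf P)\mathbf x_\lambda\|^2\ge cp(1+\lambda^2)\ge c\|\mathbf x_\lambda\|^2. \tag{A.2}
$$

The main assertion of the next lemma is that of [7, Theorem 2.2]. The proof there uses $\|\mathbf U\|^2=O_P(\max(n,p))$ for $\mathbf U=(\mathbf u_1,\dots,\mathbf u_n)$, after centering. This can fail in our class, for instance for multivariate $t$ errors, so we give a proof that avoids it.

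**Lemma A.1.** *On $\mathcal P(\kappa)$ we have $\|\widehat{\mathbf P}-\mathbf P\|=O_P(n^{-1/2})$. With high probability, $\widehat\Sigma_y$ is positive definite and*

$$
\|\widehat\Sigma_y^{-1}-\Sigma_y^{-1}\|\le C\kappa,\qquad \|\bar{\mathbf y}-\boldsymbol\mu\|\le\kappa\sqrt p .
$$

**Proof.** The last bound follows from $E\|\bar{\mathbf y}-\boldsymbol\mu\|^2\le Cp/n$ and $n\kappa^2\to\infty$.

*Sample moments.* Choose $\epsilon>0$ with $m(1/4-\epsilon)>\alpha+1$, and put $b=n^{1/4-\epsilon}$. With high probability all $|u_{it}|\le b$ and all $\|\mathbf f_t\|\le n^{1/4}\log n$. Truncation at these levels changes the means of $u_{it}$, $u_{it}u_{jt}$ and $u_{it}\mathbf f_t$ by $o(n^{-1/2})$, and that of $u_{it}^2u_{jt}^2$ by $o(1)$. Bernstein's inequality and a union bound give, with high probability and for all $i,j$,

$$
|\bar u_i|+\Big|\frac1n\sum_tu_{it}u_{jt}-\sigma_{ij}\Big|+\Big\|\frac1n\sum_tu_{it}\mathbf f_t\Big\|\le C\omega,
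\qquad
\frac1n\sum_tu_{it}^2u_{jt}^2=Eu_{i1}^2u_{j1}^2+o(1). \tag{A.3}
$$

*Principal components.* Write the row-centered data matrix as $\mathbf Y_*=\mathbf B^\top\mathbf F_*+\mathbf U_*$. Direct calculation gives

$$
E\|\mathbf U^\top\mathbf U\|_F^2\le C(np^2+n^2p)\le Cnp^2,\qquad E\|\mathbf B\mathbf U\|_F^2+E\|\mathbf U\mathbf F_*^\top\|_F^2\le Cnp .
$$

Hence $\mathbf Y_*\mathbf Y_*^\top$ and $\mathbf Y_*^\top\mathbf Y_*$ differ by $O_P(p\sqrt n)$ from $\mathbf B^\top\mathbf F_*\mathbf F_*^\top\mathbf B$ and $\mathbf F_*^\top\mathbf B\mathbf B^\top\mathbf F_*$, respectively. With high probability the latter two matrices have $K$ nonzero eigenvalues, all at least $cnp$.

Let $\mathbf Q$ project onto the row space of $\mathbf F_*$, and let $\widehat{\mathbf Q}$ project onto the $K$ leading right singular vectors of $\mathbf Y_*$. The Davis–Kahan theorem yields

$$
\|\widehat{\mathbf P}-\mathbf P\|+\|\widehat{\mathbf Q}-\mathbf Q\|=O_P(n^{-1/2}).
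$$

*Residuals.* The residual matrix is $\mathbf Y_*(\mathbf I-\widehat{\mathbf Q})$. Let $\mathbf b_i$ be column $i$ of $\mathbf B$ and $\mathbf U_{*i}$ row $i$ of $\mathbf U_*$. Row $i$ of the residual matrix differs from row $i$ of $\mathbf U$ by

$$
(\mathbf b_i^\top\mathbf F_*+\mathbf U_{*i})(\mathbf Q-\widehat{\mathbf Q})-\mathbf U_{*i}\mathbf Q-\bar u_i\mathbf 1_n^\top .
$$

With high probability $\|\mathbf U_{*i}\mathbf Q\|\le Cn^{-1/2}\|\mathbf U_{*i}\mathbf F_*^\top\|$, so by (A.3) all these differences have norm at most $C\sqrt{\log p}$. It follows that $\max_{i,j}|\widehat\sigma_{ij}-\sigma_{ij}|\le D\omega$ for a constant $D$.

Also, $\widehat\theta_{ij}^{1/2}$ differs from the sample standard deviation of $u_{it}u_{jt}$ by at most $Cn^{-1/2}(b\sqrt{\log p}+\log p)=o(1)$. Thus $c\le\widehat\theta_{ij}\le C$.

*Thresholding.* For large $\varpi$, every threshold lies in $[2D\omega,C\omega]$. A retained entry has $|\sigma_{ij}|\ge D\omega$, and a deleted entry has $|\sigma_{ij}|\le C\omega$. In both cases the error is at most $C\min(|\sigma_{ij}|,\omega)$. Summing along rows gives $\|\widehat\Sigma_u^\tau-\Sigma_u\|\le C\kappa$, which also proves positive definiteness.

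*Inversion.* Suppose that $A$ has eigenvalues in $[c,C]$, and that $L\succeq0$ has range projection $\Pi$ and nonzero eigenvalues at least $cp$. With $\Pi^\perp=\mathbf I-\Pi$, block inversion gives

$$
\big\|(L+A)^{-1}-\Pi^\perp(\Pi^\perp A\Pi^\perp+\Pi)^{-1}\Pi^\perp\big\|\le C/p .
$$

The second matrix is Lipschitz in $(A,\Pi)$. Applying this to $\widehat\Sigma_y$ and $\Sigma_y$ completes the proof. □

**Proof of the upper bounds in Theorem 2.1.** By Lemma A.1 and (A.2), with high probability,

$$
(\bar{\mathbf y}-\lambda\mathbf 1_p)^\top\widehat\Sigma_y^{-1}(\bar{\mathbf y}-\lambda\mathbf 1_p)=(1+O(\kappa))\,\mathbf x_\lambda^\top\Sigma_y^{-1}\mathbf x_\lambda
$$

uniformly in $\lambda\ge0$. Now use (A.1). □

**Proof of Theorems 2.3(i) and 2.2(ii).** Lemma A.1 applies to the first half of the sample, with different constants. Put $\mathbf w_\lambda=\Sigma_y^{-1}\mathbf x_\lambda$. Pythagoras' theorem in the $\Sigma_y$ inner product gives

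$$
|\mathbf x_\lambda|^2_{\Sigma_y,\mathbb R^p}-|\mathbf x_\lambda|^2_{\Sigma_y,\widehat{\mathcal V}}
=\min_{\mathbf w\in\widehat{\mathcal V}}(\mathbf w-\mathbf w_\lambda)^\top\Sigma_y(\mathbf w-\mathbf w_\lambda). \tag{A.4}
$$

Let $\mathbf d=\widehat\Sigma_y^{-1}(\bar{\mathbf y}-\lambda\mathbf 1_p)-\mathbf w_\lambda$. With high probability, $\|\mathbf d\|\le C\kappa\|\mathbf x_\lambda\|$ for all $\lambda$, and $\|\widehat{\mathbf P}-\mathbf P\|\le1/2$. There is then a vector $\mathbf z$ in the range of $\widehat{\mathbf P}$ with $\mathbf P\mathbf z=\mathbf P\mathbf d$ and $\|\mathbf z\|\le2\|\mathbf d\|$.

The vector $\mathbf w=\mathbf w_\lambda+\mathbf d-\mathbf z$ lies in $\widehat{\mathcal V}$ and satisfies $\mathbf B(\mathbf w-\mathbf w_\lambda)=\mathbf 0$. Hence (A.4) is at most $9c_1\|\mathbf d\|^2\le C\kappa^2\|\mathbf x_\lambda\|^2$.

Condition on the first half, and let the columns of $\mathbf W$ be a $\Sigma_y$-orthonormal basis of $\widehat{\mathcal V}$. Both $\|\mathbf W\|$ and $\|\mathbf B\mathbf W\|$ are at most $c_0^{-1/2}$. The second-half vectors $\mathbf W^\top(\mathbf y_t-\boldsymbol\mu)$ therefore have identity covariance, bounded $q$th moments and dimension at most $K+2$.

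For independent centered variables and $1\le a\le2$, one has $E|\sum X_t|^a\le2\sum E|X_t|^a$ [20]. With $a=q/2$ and $a=2$ this gives

$$
\mathbf W^\top\mathbf S_y'\mathbf W=\mathbf I+O_P(n^{-(1-2/q)}),\qquad \mathbf W^\top(\bar{\mathbf y}'-\boldsymbol\mu)=O_P(n^{-1/2}).
$$

Together with (A.2) and (A.4), we obtain, uniformly in $\lambda$,

$$
|\bar{\mathbf y}'-\lambda\mathbf 1_p|_{\mathbf S_y',\widehat{\mathcal V}}=\big(1+O_P(\kappa^2+n^{-(1-2/q)})\big)\,|\mathbf x_\lambda|_{\Sigma_y,\mathbb R^p}.
$$

Theorem 2.3(i) follows from (A.1).

If every four errors are jointly normal, then $E(\mathbf w^\top\mathbf u_t)^4=3(\mathbf w^\top\Sigma_u\mathbf w)^2$. Thus (2.3) holds with $q=4$, which proves Theorem 2.2(ii). □

### A.2. Reduction to testing

All the lower bounds use the same mean, loadings and factors. In the notation of Example 2, put $\mu_i=(-1)^{i_1}$ and $b_{ki}=(-1)^{i_{k+1}}$ for $i\in G$. Set both to zero for the other assets, and take $\mathbf f_t\sim N(\mathbf 0,\mathbf I_K)$. Then $\Gamma^\top\Gamma=\operatorname{diag}(r,\dots,r,p)$, so Assumptions C and D hold.

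Put $\mathbf v=\boldsymbol\mu/\sqrt r$ and $\tau=\sigma_0^2r/R^2$. Multiples of $\mathbf v$ have zero cost and no factor exposure, which bounds $R$ from below. The inequality $\Sigma_y\succeq\Sigma_u$ bounds it from above. Together these give

$$
(\mathbf v^\top\Sigma_u^{-1}\mathbf v)^{-1}\le\tau\le\mathbf v^\top\Sigma_u\mathbf v. \tag{A.5}
$$

Equality holds if $\mathbf v$ is an eigenvector of $\Sigma_u$. In general, $\tau=\mathbf v^\top\Sigma_u\mathbf v+O(\|\Sigma_u-\mathbf I\|^2)$ when $\|\Sigma_u-\mathbf I\|\le1/2$.

**Lemma A.2.** *Consider two priors on the law of $\mathbf u_t$. Suppose that, with prior probability $1-o(1)$, the model lies in a given class, $\tau\in[1/2,2]$, and $\tau\le\tau_n$ under one prior while $\tau\ge\tau_n+\delta_n$ under the other. If the two mixture laws of $(\mathbf u_1,\dots,\mathbf u_n)$ are within $1/4$ in total variation, then $\delta_n$ is a lower bound on that class.*

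**Proof.** If $|T/R-1|<\delta_n/20$, then $|\sigma_0^2r/T^2-\tau|<\delta_n/2$, which identifies the prior. The two error probabilities of any test add up to at least $3/4$. This remains so when the factors are revealed, because they are independent of the errors. □

For $s$ as in Theorem 2.1(ii), set

$$
\theta=\sqrt{(1/2-\gamma)\log p/n}.
$$

Then $s\theta\to0$.

**Lemma A.3.** *Let $L_S$ be probability densities with respect to a law $Q_0$, indexed by the subsets $S\subset G_1$ of size $s-1$. Suppose that $\int L_SL_{S'}\,dQ_0\le1+\theta^2|S\cap S'|$. If $S$ is uniform, the total variation distance between $E_S(L_SQ_0)^{\otimes n}$ and $Q_0^{\otimes n}$ tends to zero.*

**Proof.** One plus the $\chi^2$ divergence is at most $E\exp(n\theta^2|S\cap S'|)$, with $S,S'$ independent. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable [12, Theorem 4]. The expectation is therefore at most

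$$
\exp(2s^2e^{n\theta^2}/r)\le\exp(8p^{\gamma-1/2})\to1 .\qquad\square
$$

### A.3. Walsh errors and normal trivariate marginals

**Proof of the lower bound in Theorem 2.1(ii).** Use Example 2, with $\xi_i$ either standard normal or uniform on $[-\sqrt3,\sqrt3]$. Compare $S=\emptyset$ with a uniform subset of $G_1$ of size $s-1$.

We have $\|\Sigma_u-\mathbf I\|\le s\theta\to0$ and $\operatorname{var}(u_i^2)\ge4/5$. For $i\ne j$, $\operatorname{var}(u_iu_j)=1-\sigma_{ij}^2$. All these models therefore lie in $\mathcal S(s)$.

Since $A_S\mathbf v=-|S|\mathbf v$, the two values of $\tau$ differ by $(s-1)\theta(E|\xi_1|)^2\asymp s\sqrt{\log p/n}$. By orthonormality of the characters, the densities (2.2) have inner products $1+\theta^2|S\cap S'|$. The law of $\mathbf u$ given $x$ does not depend on $S$, so Lemmas A.3 and A.2 apply. □

**Proof of Theorem 2.2(i).** Take the errors outside $G$ to be independent standard normal variables, and work on $G$. Put $k_0=\lceil18\alpha\rceil$. Call a pair of integers $(k,l)$ a *type* if $k\ge1$, $l\ge0$ and $k+l\le k_0$. Let $J$ be the number of types, and set

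$$
L^2=28\log p,\qquad \vartheta=\theta/(216J),\qquad \rho=\vartheta/L^2 .
$$

We construct a law with the same trivariate marginals as $N_S=N(\mathbf 0,\mathbf I+\rho A_S)$.

*Step 1: the target marginals.* Let $H_k$ be the monic Hermite polynomials for the standard normal law. Fix $T\subset G$ with $|T|\le3$. The graph is bipartite, so $T$ contains no triangle. For $u_T\in[-L,L]^T$, the $T$-marginal of $N_S$ has density

$$
\begin{aligned}
1&+\sum_{k=1}^{k_0}\frac{\rho^k}{k!}\sum_{\{i,j\}}H_k(u_i)H_k(u_j)\\
&+\frac12\sum_{\substack{k,l\ge1\\k+l\le k_0}}\frac{\rho^{k+l}}{k!\,l!}\sum_{(i,j,i')}H_k(u_i)H_{k+l}(u_j)H_l(u_{i'})+O(p^{-6})
\end{aligned} \tag{A.6}
$$

with respect to the standard normal law. The inner sums run over the edges in $T$ and over the ordered paths $i\sim j\sim i'$ in $T$ with $i\ne i'$.

This is a truncation of the Kibble–Slepian formula [19]. Its coefficients follow from the identity $\partial\phi/\partial\sigma_{ij}=\partial^2\phi/\partial u_i\partial u_j$, $i\ne j$, for the normal density $\phi$. The density ratio is analytic and bounded by an absolute constant for complex $|\rho|\le L^{-2}$. Cauchy's estimate thus bounds the remainder by $C\vartheta^{k_0+1}=O(p^{-6})$.

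*Step 2: a law with nearly these marginals.* Let $\nu_0$ be the standard normal law conditioned on $[-L,L]$, and let $\nu=\nu_0^{\otimes G}$. For $1\le k\le k_0$ put

$$
\varphi_k=\frac{H_k-\int H_k\,d\nu_0}{6L^k}.
$$

By the Cauchy–Schwarz inequality, $\int H_k\,d\nu_0=O(e^{-L^2/4})=O(p^{-7})$. Also $|\varphi_k|\le1/3$ on $[-L,L]$.

Define a law $Q_S$ as follows. With probability $1/2$, draw $\mathbf u$ from $\nu$. Otherwise choose a type $(k,l)$ uniformly, and draw $(x,x')\in G^2$ from the following density with respect to the uniform law:

$$
\begin{cases}
1+t_{k0}\sum_{a\in S}\chi_a(x), & t_{k0}=72J\vartheta^k/k!, & l=0,\\[2pt]
1+t_{kl}\sum_{a,a'\in S,\ a\ne a'}\chi_a(x)\chi_{a'}(x'), & t_{kl}=216J\vartheta^{k+l}/(k!\,l!), & l\ge1 .
\end{cases} \tag{A.7}
$$

These functions are nonnegative because $t_{kl}\le\theta^{k+l}$ and $s\theta\to0$. Take independent uniform signs $\varepsilon,\varepsilon'$, and put $z_i=\varepsilon\chi_i(x)$ and $z_i'=\varepsilon'\chi_i(x')$. Given all these variables, draw the $u_i$ independently, with $\nu_0$-densities

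$$
1+z_i\varphi_k\quad(l=0),\qquad 1+z_i\varphi_k+z_i'\varphi_l+z_iz_i'\varphi_{k+l}\quad(l\ge1).
$$

To find the $T$-marginal for a given type, multiply these densities over $i\in T$ and take expectations. For $l=0$, only products of zero or two $z_i$ survive the average over $\varepsilon$. The marginal density is

$$
1+t_{k0}\sum_{\{i,j\}}\varphi_k(u_i)\varphi_k(u_j).
$$

For $l\ge1$, two kinds of nonconstant terms survive the average over $\varepsilon,\varepsilon'$.

- Two distinct indices $i,j$ carry the same factor among $z,z',zz'$. The coefficient is $E\chi_{i+j}(x)$, $E\chi_{i+j}(x')$ or $E\chi_{i+j}(x)\chi_{i+j}(x')$. All three vanish by (A.7).
- Three distinct indices $i,j,i'$ carry $z,zz',z'$, respectively. The coefficient is $E\chi_{i+j}(x)\chi_{j+i'}(x')=t_{kl}I(i\sim j\sim i')$.

The marginal density is therefore

$$
1+t_{kl}\sum_{(i,j,i')}\varphi_k(u_i)\varphi_{k+l}(u_j)\varphi_l(u_{i'}).
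$$

Each type has probability $1/(2J)$. Hence, if $g_S$ is the $\nu$-density of $Q_S$, then $E_\nu(g_S\mid u_T)$ is also given by (A.6). Moreover $g_S\ge1/2$.

*Step 3: exact marginals.* Let $\mathcal D=[-L,L]^G$, and let $h_S$ be the $\nu$-density of $N_S(\cdot\mid\mathcal D)$. Under $N_S$, given $u_T\in[-L,L]^T$, every other coordinate is normal with mean $O(\rho L)$ and variance at most one. Thus $N_S(\mathcal D\mid u_T)$ and $N_S(\mathcal D)$ are both $1-O(p^{-6})$. Steps 1 and 2 now give

$$
|E_\nu(h_S-g_S\mid u_T)|\le Cp^{-6}\qquad(|T|\le3).
$$

Let $e$ be the sum of the Hoeffding components of $h_S-g_S$ of orders one to three:

$$
e=\sum_{1\le|T|\le3}\ \sum_{T'\subseteq T}(-1)^{|T\setminus T'|}E_\nu(h_S-g_S\mid u_{T'}).
$$

Then $|e|\le Cp^{-3}$, and $E_\nu(e\mid u_T)=E_\nu(h_S-g_S\mid u_T)$ for $|T|\le3$. Since $g_S\ge1/2$, the function $g_S+e$ is a probability density with the same trivariate marginals as $h_S$. Consequently,

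$$
P_S=N_S(\mathcal D)\,(g_S+e)\,\nu+N_S(\,\cdot\cap\mathcal D^c)
$$

has exactly the trivariate marginals of $N_S$. It therefore defines a model in the required class. Its total variation distance from $Q_S$ is $O(p^{-3})=o(1/n)$. The construction also applies to $S=\emptyset$.

*Step 4: testing.* Under $Q_S$, the set $S$ enters only through (A.7). Put $N=|S\cap S'|$. The inner product of the densities (A.7) for $S$ and $S'$ is $1+t_{k0}^2N$ or $1+t_{kl}^2N(N-1)$. Both are at most $1+\theta^2N$, since $s\theta^2\le1$. This bound survives averaging over the mixture components, whose probabilities do not depend on $S$.

Lemma A.3, applied to the latent variables, shows that the distance between $E_SP_S^{\otimes n}$ and $P_\emptyset^{\otimes n}$ tends to zero. The values of $\tau$ differ by $(s-1)\rho\asymp s/\sqrt{n\log p}$. Lemma A.2 completes the proof. □

### A.4. Normal errors with a rare common jump

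Let $2\le q\le4$, and let $\delta\to0$ with $0<\delta\le n^{-(1-2/q)}/20$. Let $Z$ equal $\pm\sqrt{20n\delta}$ with probability $1/(20n)$ each, and zero otherwise. Then

$$
EZ^2=2\delta,\qquad E|Z|^q\le1,\qquad \max_i|Zv_i|\le1 .
$$

Let $\mathbf g\sim N(\mathbf 0,V)$ be independent of $Z$, where $V$ has unit diagonal and $\|V-\mathbf I\|\le1/2$. Both $\mathbf g$ and $\mathbf g+Z\mathbf v$ satisfy (2.3) and the eigenvalue and moment conditions of Assumption B. For the lower bound on $\operatorname{var}(u_iu_j)$, condition on $Z=0$. Samples of size $n$ from these two laws are within $1/10$ in total variation, since a jump occurs in the sample with probability at most $1/10$.

**Proof of Theorem 2.3(ii) and of the lower bound in Theorem 2.1(i).** Take $V=\mathbf I$ and $\delta=\min\{\kappa,n^{-(1-2/q)}\}/20$. The covariance matrices $\mathbf I$ and $\mathbf I+2\delta\mathbf v\mathbf v^\top$ both lie in $\mathbb U_p(M,\kappa)$, and their values of $\tau$ differ by $2\delta$. Lemma A.2 gives the first term in Theorem 2.3(ii). With $q=2$ it gives the lower bound in Theorem 2.1(i).

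The second term comes from a standard normal mixture. Choose $r/2$ disjoint pairs of assets outside $G$. Let $\boldsymbol\zeta$ equal $\pm(1,-1)/\sqrt r$ on each pair, with independent uniform signs, and zero elsewhere. Compare $N(\mathbf 0,\mathbf I)$ with the centered normal law with covariance

$$
\Sigma_u=\mathbf I+t(\mathbf v\boldsymbol\zeta^\top+\boldsymbol\zeta\mathbf v^\top),\qquad t^2=\min\{\kappa^2,c\sqrt p/n\},\quad t>0 .
$$

Its off-diagonal entries have size at most $t/r$ and absolute row sums at most $t$, so it lies in $\mathbb U_p(M,\kappa)$. The portfolio $\Sigma_u^{-1}\mathbf v\propto\mathbf v-t\boldsymbol\zeta$ has zero cost and no factor exposure. The left inequality in (A.5) is thus an equality, and $\tau=1-t^2$.

For an independent copy $\boldsymbol\zeta'$, one plus the $\chi^2$ divergence of the mixture equals

$$
E(1-t^2\boldsymbol\zeta^\top\boldsymbol\zeta')^{-n}\le E\exp(2nt^2|\boldsymbol\zeta^\top\boldsymbol\zeta'|).
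$$

Since $\boldsymbol\zeta^\top\boldsymbol\zeta'$ is an average of $r/2$ independent signs, this is at most $1.1$ for small $c$. Lemma A.2 gives the second term.

When $\kappa^2=O(\sqrt p/n)$, the sum of the two terms has the order of the smaller of the rates in Theorems 2.1(i) and 2.3(i). □

**Proof of Theorem 2.3(iii).** The jump has a dense covariance matrix. To keep $\Sigma_u$ sparse, the normal component must contain the opposite dense shift. We conceal that shift by moment matching. Set

$$
k=\lceil12\log p\rceil,\quad
\delta=\min\Big\{\frac{s}{40\sqrt{nk}},\frac{n^{-(1-2/q)}}{20}\Big\},\quad
a=\frac{8k\delta}{s},\quad \epsilon=\frac{s}{4r},\quad h=\frac\delta r=\frac{\epsilon a}{2k}.
$$

Then $na^2\le k/25$, and $k^2\delta\to0$ because $q>2$.

*Step 1: a scalar prior.* Let $F$ be an odd polynomial of degree at most $k$, and let $\|F\|_\infty$ be its supremum norm on $[-a,a]$. Bernstein's inequality $|F'(x)|\le k\|F\|_\infty/\sqrt{a^2-x^2}$ gives

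$$
|F(h)|\le2kh\|F\|_\infty/a=\epsilon\|F\|_\infty .
$$

By the Hahn–Banach and Riesz theorems, the functional $F\mapsto(1-\epsilon)F(h)$ is represented on these polynomials by a signed measure on $[-a,a]$ of total variation at most $\epsilon$. Reflecting its negative part about zero makes the measure positive without changing its action on odd functions.

Add mass at zero to bring the total to $\epsilon$, and add mass $1-\epsilon$ at $-h$. The resulting law $\Lambda$ has vanishing odd moments up to order $k$, and $\Lambda(\{-h\})\ge1-\epsilon$.

*Step 2: the two priors.* Draw $\eta_{ij}=\eta_{ji}$ independently from $\Lambda$ for the unordered pairs of distinct $i,j\in G$. Let $V_\pm$ have unit diagonal, entries $\mu_i\mu_j(\pm\eta_{ij}-h)$ at these pairs, and zeros elsewhere. Under the first prior take $\mathbf u\sim N(\mathbf 0,V_-)$. Under the second take $\mathbf u=\mathbf g+Z\mathbf v$ with $\mathbf g\sim N(\mathbf 0,V_+)$. Throughout, a matrix $V$ with $\|V-\mathbf I\|>1/2$ is replaced by $\mathbf I$.

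Call a pair *exceptional* if $\eta_{ij}\ne-h$. By Chernoff's bound, every row has at most $s/2$ exceptional pairs, except with probability at most $pe^{-s/12}$. On this event,

$$
\|V_\pm-\mathbf I\|\le2rh+2as\le18k\delta\to0. \tag{A.8}
$$

The jump contributes $2h\boldsymbol\mu\boldsymbol\mu^\top$ to the covariance. The off-diagonal entries of $\Sigma_u$ on $G$ are therefore $-\mu_i\mu_j(\eta_{ij}+h)$ under the first prior and $\mu_i\mu_j(\eta_{ij}+h)$ under the second. They vanish at nonexceptional pairs, so on this event both models lie in $\mathcal S_q(s)$.

The sum $r^{-1}\sum_{i\ne j}\eta_{ij}$ has mean zero and variance at most $2(h^2+\epsilon a^2)=o(\delta^2)$. Hence $\mathbf v^\top\Sigma_u\mathbf v$ equals $1-\delta+o_P(\delta)$ under the first prior and $1+\delta+o_P(\delta)$ under the second. Since $\|\Sigma_u-\mathbf I\|^2=O(k^2\delta^2)=o(\delta)$, the same holds for $\tau$.

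*Step 3: the distance between the mixtures.* Removing the jump costs at most $1/10$. To compare the two normal mixtures, change the sign in front of $\eta_{ij}$ one pair at a time.

At the step for $(i,j)$, condition on all other pairs. Except with probability at most $pe^{-s/12}$, the covariance matrix has the form

$$
V_0+t(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top),
$$

and satisfies the bound (A.8) for all $|t|\le a$. Here $\mathbf e_i$ is the $i$th coordinate vector. The two laws of $t$ are $\Lambda$ and its reflection, whose first $k$ moments agree.

Let $\ell_t$ be the likelihood ratio of the sample with respect to $t=0$. The matrix $A=V_0^{-1/2}(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top)V_0^{-1/2}$ has rank two and norm at most two. Gaussian integration gives

$$
E_0\ell_t\ell_{t'}=\det(\mathbf I-tt'A^2)^{-n/2}=\sum_{l\ge0}\beta_l(tt')^l,\qquad \beta_l\ge0 .
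$$

The squared $L^2$ distance between the two mixed likelihood ratios is therefore at most

$$
4\sum_{l>k}\beta_la^{2l}\le4e^{-k}\sum_{l\ge0}\beta_l(ea^2)^l\le4e^{-k}(1-4ea^2)^{-n}\le4e^{-k+12na^2}\le4e^{-k/2}.
$$

Each step costs at most $e^{-k/4}+pe^{-s/12}$ in total variation. There are fewer than $p^2$ steps, while $k\ge12\log p$ and $s\ge\log^2p$. The total distance is thus at most $1/10+o(1)$, and Lemma A.2 shows that $\delta$ is a lower bound. □
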